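# The partial Kendall's tau under replicated and sequential designs: minimax rates up to an iterated logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dependence between two responses, adjusted for a covariate, can be summarized by the average conditional Kendall's tau or by the partial Kendall's tau. We study how well the latter can be estimated from $n$ observations when covariate values may be chosen and replicated. Assuming only continuous conditional margins, we construct a design, fixed in advance, and a rank-based estimator whose root mean squared error is at most of order $(\log n/n)^{1/2}(\log\log n)^{3/2}$. No design, even a sequential one, has worst-case error of smaller order than $(\log n/n)^{1/2}$. This lower bound holds under any finite degree of smoothness in the covariate, the conditional copulas being otherwise unrestricted. In the same setting the average Kendall's tau has rate $n^{-1/2}$, and the partial Blomqvist's beta has exact rate $n^{-1/2}\log n$. The partial Kendall's tau is thus strictly harder to estimate than the average one, but strictly easier than the value of the partial copula at the centre of the unit square.

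**MSC subject classifications:** Primary 62G05, 62H20; secondary 62C20, 62L05, 65C05.

**Keywords and phrases:** Conditional copula, maximum entropy, minimax rate, multilevel estimation, partial copula, sequential design.

## 1. Introduction

Let $(Y_1,Y_2)$ be a pair of responses and $X$ a covariate. Gijbels, Omelka and Veraverbeke (2015), called GOV below, compare two ways of condensing the conditional dependence into one Kendall coefficient. The *average* Kendall's tau $\tau^A$ is the mean of the conditional Kendall's tau. The *partial* Kendall's tau $\bar\tau$ is the Kendall's tau of the mean conditional copula, which is known as the partial copula. See also Bergsma (2011) and Spanhel and Kurz (2016).

For an i.i.d. sample, and conditional distributions that are twice differentiable in a scalar covariate, GOV obtain the rate $n^{-1/2}$ for $\tau^A$ (their Theorem 7). For $\bar\tau$ they obtain it under location-scale models. Their general bound (Theorem 6) is at best $(\log n/n)^{2/5}$. Portier and Segers (2018) reach the rate $n^{-1/2}$ for the partial copula with nonparametric margins, assuming that the conditional copula is smooth and free of $x$.

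One might blame the gap on smoothing, because an i.i.d. sample never contains the same value of a continuous covariate twice. We remove that obstacle by letting the statistician choose the covariate values and return to them, as in cluster sampling or nested simulation. Table 1 shows what can then be achieved.

**Table 1.** *Worst-case root mean squared error from $n$ observations, up to constants. The upper bounds use replicates and need only continuous conditional margins. The lower bounds hold for every design, even under the smoothness assumption $(\mathbf H_s)$ of Section 5.*

| Measure | Lower bound | Upper bound |
|---|---|---|
| average Kendall's tau $\tau^A$ | $n^{-1/2}$ | $n^{-1/2}$ |
| partial Kendall's tau $\bar\tau$ | $n^{-1/2}(\log n)^{1/2}$ | $n^{-1/2}(\log n)^{1/2}(\log\log n)^{3/2}$ |
| partial Blomqvist's beta $\bar\beta$ | $n^{-1/2}\log n$ | $n^{-1/2}\log n$ |

The main contribution is the upper bound for $\bar\tau$. The closest earlier methods come from multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). They give the error $n^{-1/2}\log n$ for nested expectations with a Lipschitz outer function (see, e.g., Giles and Goda, 2019, Theorem 2), and for nested probabilities under a density condition (Giles and Haji-Ali, 2019). They give the same error for $\bar\tau$. The last row of Table 1 shows that Lipschitz continuity in the copula cannot by itself give more.

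Our improvement uses two properties of Kendall's functional. Its local behaviour at each scale can be predicted from coarser scales, with small total error, by a maximum entropy rule. Moreover, the antisymmetry of pairwise comparisons makes its odd part nearly linear at most scales. Using entropy to bound cumulative prediction errors is a familiar device; compare Csiszár (1975) and Littlestone and Warmuth (1994).

The lower bounds adapt known ideas. They compare two priors on many small cells, as Lepski, Nemirovski and Spokoiny (1999) do for the $L_1$ norm. The information is split between adaptively sampled coins as in Lee and Valiant (2021), who also find a logarithmic advantage of adaptive sampling. Perturbations at several scales around one point are used for convex nested expectations in the preprint arXiv:2612.50848. Replication designs for a distribution of means are studied in arXiv:2612.50815.

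Section 2 defines the measures and designs, and Section 3 the estimator. Section 4 gives the example behind the lower bound. The theorems are stated in Section 5 and discussed in Section 6. Proofs are in Appendices A–C.

## 2. Association measures and sampling designs

### 2.1. Partial and average measures

Let $H_x$ be the distribution function of $(Y_1,Y_2)$ given $X=x$. Its margins $F_{1x},F_{2x}$ are assumed continuous throughout, and $C_x$ denotes its copula. The vector $U=(F_{1X}(Y_1),F_{2X}(Y_2))$ has distribution function $\bar C=\mathsf E\,C_X$, the partial copula. With $U'$ an independent copy of $U$, and $q=\mathsf P(U\le U')$,

$$
\tau^A=4\,\mathsf E\!\int C_X\,dC_X-1,\qquad \bar\tau=4q-1,\qquad \bar\beta=4\bar C(\tfrac12,\tfrac12)-1 .
$$

Inequalities between vectors are read coordinatewise.

### 2.2. Designs

The law of $X$ is treated as known, although the upper bounds only require that one can draw from it. A *sequential design* of size $n$ chooses $x_1,\dots,x_n$ one at a time, using earlier observations and external randomization. After choosing $x_i$, it observes a new draw from $H_{x_i}$.

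A design is *non-sequential* if the $x_i$ depend on the external randomization only. An i.i.d. sample of $(Y_1,Y_2,X)$ is an example. Observations taken at the same covariate value are called *replicates*.

For $\tau^A$, take two replicates at each of $\lfloor n/2\rfloor$ independent draws of $X$ and average the signs of concordance. This estimator is unbiased with variance $O(1/n)$. The order cannot be improved, even in a regular parametric family of copulas free of $x$.

Constants in $\lesssim$ and $O(\cdot)$ are absolute, except in Appendix C.

## 3. Estimation of the partial Kendall's tau

### 3.1. Multilevel estimation

Draw independent covariate values $X,X'$ and take $N$ *pilot* replicates at each. Let $U_i$ and $U'_k$ be the corresponding unobserved transformed vectors. Then

$$
Q_N=N^{-2}\sum_{i,k=1}^N\mathbb I\{U_i\le U'_k\}
$$

has mean $q$. Define $Q_{N,\ell}$ in the same way, with the four conditional margins replaced by empirical distribution functions. These are computed from $4^\ell$ fresh replicates at each of $X$ and $X'$. The mean $q_\ell=\mathsf EQ_{N,\ell}$ does not depend on $N$. Appendix B shows that

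$$
|q_\ell-q|\lesssim2^{-\ell},\qquad \mathsf E(Q_{N,\ell}-Q_N)^2\lesssim4^{-\ell}\quad\text{if }N\ge2^\ell. \tag{3.1}
$$

The standard multilevel method estimates each $q_\ell-q_{\ell-1}$ separately. The product of sample size and second moment is then bounded at each level, which leads to the error $n^{-1/2}\log n$. We shall make the *sum* of these products nearly bounded over a long block of levels.

### 3.2. Pilot copulas and their displacement

Let $p_0$ be a sufficiently large absolute constant. Fix integers $p\ge p_0$ and $p<p'\le4p/3$, and take $N=4^p$.

Let $\mu$ and $\nu$ be the checkerboard copulas of the pilot samples at $X$ and $X'$. Thus an observation with ranks $(i,k)$ spreads mass $1/N$ uniformly over $(\frac{i-1}N,\frac iN]\times(\frac{k-1}N,\frac kN]$. We write $\mu$ both for the measure and for its distribution function on $\mathbb R^2$.

A *displacement* is a pair $b=(b_1,b_2)$ of bounded measurable functions on $[0,1]$. For $z=(u,v)$ write $b(z)=(b_1(u),b_2(v))$, and put

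$$
\|b\|=\max_j\|b_j\|_\infty,\qquad f(b)=\int\mu(z+b(z))\,d\nu(z).
$$

Since $\mu$ is 1-Lipschitz in each coordinate, $|f(b)-f(b')|\le2\|b-b'\|$.

Let $\alpha_j$ be the piecewise linear function with knots at the multiples of $N^{-1/2}$, such that $\alpha_j(0)=0$, $\alpha_j(1)=1$ and $\alpha_j(i/N)=U_{j(i)}$ at the interior knots. Here $U_{j(i)}$ is the $i$th order statistic in coordinate $j$. Define $\gamma_j$ likewise from the $U'_k$, and set $a=\gamma-\alpha$. We shall see that $Q_N$ is very close to $f(a)$.

The function $f$ is known once the pilot is observed, whereas $a$ is not. At an interior knot,

$$
a_j(i/N)=F_{jX'}(Y'_{j(i)})-F_{jX}(Y_{j(i)}).
$$

Replace the margins in this formula by empirical ones, based on $4^\ell$ fresh replicates at each covariate value, and interpolate linearly. This gives a conditionally unbiased estimator $\hat a_\ell$ of $a$.

### 3.3. Affine approximations

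Cut $[0,1]$ into $K=p^8$ equal *basic intervals*. Let $t^\circ$ be obtained from a displacement $t$ by averaging each component over each basic interval. Put

$$
\|t\|_*=\|t\|+p\sum_{j=1}^2\|t_j-t_j^\circ\|_{L_1},\qquad r_\ell=32\sqrt{\log p}\;2^{-\ell}.
$$

Let $\mathcal A$ be the set of displacements $b$ with $\|b\|\le1/(pK)$ whose components are $\frac12$-Lipschitz and vanish at $0$ and $1$. For a linear functional $S$, write $\|S\|=\sup_{\|t\|\le1}|S(t)|$.

The next proposition is deterministic. Its indices range over the *levels* $p<\ell<p'$.

**Proposition 1.** *Let $\mu,\nu$ be copulas with densities, and let $\hat a_\ell$ be arbitrary displacements. There are affine maps*

$$
A_\ell(b)=f(b_\ell)+S_\ell(b-b_\ell),\qquad \|b_\ell-\hat a_\ell\|\le r_\ell/2,\quad\|S_\ell\|\le2,
$$

*where $A_\ell$ depends only on $\mu,\nu$ and $(\hat a_k)_{k\le\ell}$, with the following property. If $a\in\mathcal A$ and $\|\hat a_\ell-a\|_*\le r_\ell/2$ at every level, then*

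$$
\sum_{p<\ell<p'}\frac{\{A_\ell(a)-f(a)\}^2}{r_\ell^2}+\sum_{p+1<\ell<p'}\|S_\ell-S_{\ell-1}\|^2\lesssim(\log p)^2. \tag{3.2}
$$

Lipschitz continuity alone would bound the left side by a multiple of $p$. The maps are constructed in Appendix A.

### 3.4. The estimator

Complete the sequence with the constant maps $A_p\equiv Q_{N,p}$ and $A_{p'}\equiv Q_{N,p'}$, so that $S_p=S_{p'}=0$. Let $\check a_\ell$ be a copy of $\hat a_\ell$ computed from further fresh replicates. Define

$$
W_\ell=A_\ell(\check a_\ell)-A_{\ell-1}(\check a_\ell),\qquad p<\ell\le p'.
$$

Because the maps are affine and $\check a_\ell$ is conditionally unbiased,

$$
\sum_{p<\ell\le p'}\mathsf EW_\ell=q_{p'}-q_p. \tag{3.3}
$$

One copy of $W_\ell$ uses a fixed number of observations, at most $7\cdot4^\ell$. It depends only on ranks among replicates, so no question of measurability arises.

Put $J=\lfloor\log_4(n/24)\rfloor$. Apply this construction to the successive blocks $(p,p')=(p_i,p_{i+1})$, where $p_{i+1}=\min(\lfloor4p_i/3\rfloor,J)$, until $J$ is reached. Also put $W_{p_0}=Q_{1,p_0}$.

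Let $\overline W_\ell$ be the mean of $n_\ell=\lceil4^{J-\ell}(\ell J)^{-1/2}\rceil$ copies of $W_\ell$. All copies are independent, each with its own pair $(X,X')$. The estimator is

$$
\hat\tau_n=4\sum_{\ell=p_0}^J\overline W_\ell-1. \tag{3.4}
$$

Its design is non-sequential and uses at most $7(2+\frac43)4^J\le n$ observations.

## 4. An example

For $|\theta|\le1$, define a law $G_\theta$ as follows. The variable $Y_1$ has density $1+\theta$ on $[0,\frac14]$, density $1$ on $(\frac14,\frac34)$, and density $1-\theta$ on $[\frac34,1]$. Set $Y_2=Y_1$ on the middle interval and $Y_2=1-Y_1$ elsewhere. The law $G_\theta$ is affine in $\theta$.

Its copula puts mass $\frac12$ uniformly on the segment

$$
\Big(\frac{1+\theta}4+t,\ \frac{1-\theta}4+t\Big),\qquad 0<t<\tfrac12,
$$

and the remaining mass on the antidiagonal.

Take independent points from the copulas of $G_\theta$ and $G_{\theta'}$, where $\delta=|\theta-\theta'|/4\le\frac14$. There are three cases.

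- Two antidiagonal points are never concordant.
- Two segment points are concordant when $|t-t'|>\delta$. This contributes probability $(\frac12-\delta)^2$.
- A segment point of the first copula is concordant with $(u,1-u)$ when $u-\frac{1+\theta}4$ lies between $t$ and $\frac12-t$. This contributes $\int_0^\delta2r\,dr=\delta^2$, and so does the symmetric case.

The probability of concordance is therefore $\frac14-\delta+3\delta^2$. If $H_x=G_{\theta(x)}$ with $|\theta(x)|\le\frac12$, it follows that

$$
\bar\tau=-\tfrac12-\tfrac12\,\mathsf E|\theta(X)-\theta(X')|+\tfrac38\,\mathsf E\{\theta(X)-\theta(X')\}^2. \tag{4.1}
$$

In contrast, $\tau^A=-\frac12$ for every function $\theta$. The absolute value in (4.1) is the source of the lower bound.

## 5. Theoretical results

### 5.1. Upper bound for the partial Kendall's tau

**Theorem 1.** *There are absolute constants $B$ and $n_0$ with the following property. For $n\ge n_0$, every covariate distribution and all conditional laws with continuous margins, the estimator (3.4), with its replicated non-sequential design, satisfies*

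$$
\mathsf E(\hat\tau_n-\bar\tau)^2\le B\,\frac{\log n\,(\log\log n)^3}{n}.
$$

The covariate may have any dimension. The conditional copulas may be singular and may depend on $x$ in any measurable way.

### 5.2. Lower bounds for the partial Kendall's tau

For an integer $s\ge3$, consider the following assumption. It implies assumptions (F), (H) and (Xn) of GOV.

$(\mathbf H_s)$ The covariate is uniform on $(0,1)$ and the conditional margins are continuous. For every $y$, the function $x\mapsto H_x(y)$ has derivatives of orders $1,\dots,s$ bounded in absolute value by one.

**Theorem 2.** *For every $s\ge3$ there is $c_s>0$ such that, for all sufficiently large $n$, every sequential design and every estimator $\hat\tau$ satisfy*

$$
\sup_{(\mathbf H_s)}\mathsf P\Big(|\hat\tau-\bar\tau|\ge c_s\sqrt{\frac{\log n}{n}}\Big)\ge\frac13 .
$$

*For non-sequential designs the same holds with $\log n$ replaced by $\log n\,\log\log n$.*

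The power of $\log n$ in Theorem 1 is therefore optimal. For non-sequential designs, some power of $\log\log n$ is necessary as well.

### 5.3. Comparison with the partial Blomqvist's beta

**Theorem 3.** *There are a replicated non-sequential design and an estimator $\hat\beta_n$ such that $\mathsf E(\hat\beta_n-\bar\beta)^2\lesssim(\log n)^2/n$ whenever the conditional margins are continuous. Conversely, for every $s\ge3$ there is $c_s>0$ such that, for all sufficiently large $n$, every sequential design and every estimator $\hat\beta$ satisfy*

$$
\sup_{(\mathbf H_s)}\mathsf P\Big(|\hat\beta-\bar\beta|\ge c_s\frac{\log n}{\sqrt n}\Big)\ge\frac13 .
$$

## 6. Conclusion and discussion

With replicates, the general rate of GOV for $\bar\tau$ improves to $n^{-1/2}(\log n)^{1/2+o(1)}$, and smoothness in the covariate is no longer needed. Neither finite smoothness in the covariate nor sequential sampling can lower this power of the logarithm. The difference between partial and average Kendall's tau thus survives the removal of smoothing.

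The results have limits. Theorem 1 does not apply to an i.i.d. sample without replicates, and we do not claim that its estimator is practical to compute. The lower bounds are worst-case statements and do not exclude faster convergence at a fixed law. The proof of Theorem 2 uses singular copulas, so it does not cover classes of smooth copulas. Finally, the bounds for $\bar\tau$ differ by a factor $\log\log n$ for non-sequential designs, and by $(\log\log n)^{3/2}$ for sequential ones. We leave these gaps open.

## Appendix A: Proof of Proposition 1

### A.1. Local increments

Let $\mathcal T$ be the space of displacements whose components are constant on basic intervals, and let $\mathcal T_\ell=\{t\in\mathcal T:\|t\|\le r_\ell\}$. For $b\in\mathcal A$, let $\nu_b$ be the image of $\nu$ under $z\mapsto z+b(z)$. It has a density on $[0,1]^2$, and its marginal densities are at most $2$.

For $t\in\mathcal T$, define the local increment, its odd part and a linear functional by

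$$
g_b(t)=\int\{\mu(z+t(z))-\mu(z)\}\,d\nu_b(z),\qquad o_b(t)=\tfrac12\{g_b(t)-g_b(-t)\},
$$

$$
S^b_\ell(t)=\int\Big\{t_1(u)\frac{\mu(u+r_\ell,v)-\mu(u-r_\ell,v)}{2r_\ell}+t_2(v)\frac{\mu(u,v+r_\ell)-\mu(u,v-r_\ell)}{2r_\ell}\Big\}\,d\nu_b .
$$

Clearly $\|S_\ell^b\|\le2$.

The points $u$ and $u+b_j(u)$ lie in the same basic interval, except on a set of measure at most $2K\|b\|\le2/p$. Hence, for every displacement $t$,

$$
|f(b+t)-f(b)-g_b(t^\circ)|\le\sum_j\int_0^1|t_j(u)-t^\circ_j(u+b_j(u))|\,du\le\frac{8\|t\|_*}p. \tag{A.1}
$$

In particular,

$$
|g_b(t)-g_{b'}(t)|\le4\|b-b'\|+16r_\ell/p,\qquad b,b'\in\mathcal A,\ t\in\mathcal T_\ell. \tag{A.2}
$$

Call $\sigma\in\mathcal T$ a *sign displacement* if one component vanishes and the other takes only the values $\pm1$. For every such $\sigma$, and every linear $S$ on $\mathcal T$,

$$
S_\ell^b(r_\ell\sigma)=o_b(r_\ell\sigma),\qquad \|S\|\le2\max_{\sigma}|S(\sigma)|. \tag{A.3}
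$$

### A.2. The odd part is nearly linear at most levels

**Lemma A.1.** *For $a\in\mathcal A$ put $y_\ell=r_\ell^{-1}\sup_{t\in\mathcal T_\ell}|o_a(t)-S^a_\ell(t)|$. Then $\sum_\ell y_\ell^2\lesssim\log p$.*

*Proof.* At each level choose $t=t^{(\ell)}\in\mathcal T_\ell$ with $o_a(t)-S_\ell^a(t)\ge r_\ell y_\ell/2$.

*Decomposition.* For $z=(u,v)$ and $z'=(u',v')$, abbreviate $t_1=t_1(u)$ and $t_2=t_2(v)$. Put

$$
\iota_h(x)=\operatorname{sgn}(h)\,\mathbb I\{|x|<|h|\},\qquad\psi=\iota_{t_1}-(t_1/r_\ell)\,\iota_{r_\ell}.
$$

The function $\psi$ is even and has integral zero. Apply the identity

$$
P_+Q_+-P_-Q_-=\tfrac12(P_+-P_-)(Q_++Q_-)+\tfrac12(Q_+-Q_-)(P_++P_-)
$$

to $P_\pm=\mathbb I\{u'\le u\pm t_1\}$ and $Q_\pm=\mathbb I\{v'\le v\pm t_2\}$. It shows that $4\{o_a(t)-S^a_\ell(t)\}$ is the integral, with respect to $d\mu(z')\,d\nu_a(z)$, of

$$
\psi(u-u')+\psi(u-u')\operatorname{sgn}(v-v')-\iota_{t_1}(u-u')\operatorname{sgn}(v-v')\,\mathbb I\{|v-v'|<|t_2|\}, \tag{A.4}
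$$

plus the same expression with the two coordinates interchanged. By symmetry it suffices to treat (A.4).

Since $\mu$ has uniform margins, the first term contributes $O(r_\ell^2)$. Restrict the second term to pairs for which $u,u'$ lie in the same basic interval, and call the result the *strip kernel*. Restrict the third term to pairs for which $z,z'$ lie in the same product of basic intervals, and call the result the *central kernel*. These restrictions change the integral by $O(Kr_\ell^2)$. Both kernels are now antisymmetric in $(z,z')$.

Let $\rho=\mu+\nu_a$, a measure with marginal densities at most $3$. For either type of kernel $\kappa_\ell$, define

$$
\xi_\ell(z)=r_\ell^{-1}\int\kappa_\ell(z,z')\,d\rho(z'),\qquad\text{so that }|\xi_\ell|\lesssim1.
$$

Antisymmetry gives $\iint\kappa_\ell\,d\nu_a\,d\nu_a=0$. The contribution of $\kappa_\ell$ is therefore $r_\ell\int\xi_\ell\,d\nu_a$. We claim that for every level $k$,

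$$
\sum_{\ell>k}\Big|\int\xi_k\xi_\ell\,d\rho\Big|\lesssim1. \tag{A.5}
$$

*Treatment of the central kernel.* On a product of basic intervals, $r_k\xi_k$ is a difference of the masses of two rectangles that translate with $z$, each intersected with that product. Hence $\xi_k$ is $O(1/r_k)$-Lipschitz there. By antisymmetry,

$$
\int\xi_k\xi_\ell\,d\rho=\frac1{2r_\ell}\iint\kappa_\ell(z,z')\{\xi_k(z)-\xi_k(z')\}\,d\rho\,d\rho=O(r_\ell/r_k).
$$

Summing over $\ell>k$ gives (A.5).

*Treatment of the strip kernel.* Fix a basic interval $I$. Let $\varrho$ be the density of $\rho$ on $I\times[0,1]$, extended by zero, and put

$$
F(u,v)=\int\operatorname{sgn}(v-v')\,\varrho(u,v')\,dv' .
$$

Then $|F|\le3$ and $\partial_vF=2\varrho$. On $I$ we have $\xi_\ell(\cdot,v)=\Psi_\ell*F(\cdot,v)$ with $\Psi_\ell=\psi/r_\ell$, and we use this formula for all real $u$.

The function $\Psi_\ell$ is even and supported in $[-r_\ell,r_\ell]$. It has integral zero, $L_1$ norm at most $4$, and total variation at most $4/r_\ell$. Its Fourier transform therefore satisfies $|\hat\Psi_\ell(\omega)|\le4\min\{r_\ell|\omega|,(r_\ell|\omega|)^{-1}\}$. The sum of these bounds over $\ell$ is uniformly bounded, so Plancherel's identity gives

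$$
\sum_\ell|\langle\Psi_\ell*h_1,h_2\rangle|\lesssim\|h_1\|_{L_2}\|h_2\|_{L_2}. \tag{A.6}
$$

The part of $\int\xi_k\xi_\ell\,d\rho$ that comes from $I$ is

$$
\tfrac12\iiint\Psi_\ell(u-u')\,\xi_k(u,v)\,F(u',v)\,\partial_vF(u,v)\,du\,du'\,dv .
$$

Average this expression with the one obtained by interchanging $u$ and $u'$. Since $\xi_k$ is $O(1/r_k)$-Lipschitz in $u$, the result is, up to $O(|I|r_\ell/r_k)$,

$$
\tfrac14\iint\xi_k\,\partial_v(F\xi_\ell)\,du\,dv
=\tfrac14\int\big[\xi_kF\xi_\ell\big]_{v=0}^{v=1}\,du
-\tfrac12\iint\Big\{\int\Psi_k(u-u'')F(u,v)\xi_\ell(u,v)\,du\Big\}\varrho(u'',v)\,du''\,dv .
$$

By (A.6), the absolute values of the boundary terms sum over $\ell$ to $O(|I|)$.

For the expression in braces, with $\ell>k$, apply (A.6) to

$$
h_1=F(\cdot,v)\,\mathbb I_{[u''-2r_k,\,u''+2r_k]},\qquad h_2=\Psi_k(\cdot-u'')F(\cdot,v).
$$

Their norms are $O(r_k^{1/2})$ and $O(r_k^{-1/2})$, so the absolute values sum to $O(1)$. Integration against $\varrho$ gives $O(|I|)$. Summing over $I$ proves (A.5).

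*Conclusion.* Let $\mathcal S$ be any nonempty set of levels. Since $\nu_a$ is a probability measure and $\nu_a\le\rho$, (A.5) yields

$$
\Big|\int\sum_{\ell\in\mathcal S}\xi_\ell\,d\nu_a\Big|\le\Big\|\sum_{\ell\in\mathcal S}\xi_\ell\Big\|_{L_2(\rho)}\lesssim|\mathcal S|^{1/2}.
$$

Also $K\sum_\ell r_\ell\le1$ for $p\ge p_0$. Hence $\sum_{\ell\in\mathcal S}y_\ell\lesssim|\mathcal S|^{1/2}$. The $i$th largest of the $y_\ell$ is thus $O(i^{-1/2})$. There are fewer than $p$ levels, and the lemma follows. ∎

### A.3. Predicting the local increments

Define the decreasing sets

$$
\mathcal B_\ell=\{b\in\mathcal A:\ \|b-\hat a_k\|_*\le r_k/2\text{ for all levels }k\le\ell\}.
$$

**Lemma A.2.** *Whenever $\mathcal B_\ell\ne\emptyset$, one can define a function $\hat g_\ell$ on $\mathcal T_\ell$, depending only on $\mu,\nu$ and $\mathcal B_\ell$, with the following property. Put*

$$
e_\ell(b)=r_\ell^{-1}\sup_{t\in\mathcal T_\ell}|g_b(t)-\hat g_\ell(t)|.
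$$

*Then every $a\in\bigcap_\ell\mathcal B_\ell$ satisfies $\sum_\ell e_\ell(a)^2\lesssim(\log p)^2$.*

*Proof.* Write $g_b(t)=\int(\phi^1_t+\phi^2_t)\,d\nu_b$, where, with $t_1=t_1(u)$ and $t_2=t_2(v)$,

$$
\phi^1_t(z)=\mu(u+t_1,v+t_2)-\mu(u,v+t_2),\qquad\phi_t^2(z)=\mu(u,v+t_2)-\mu(u,v).
$$

For $t\in\mathcal T_\ell$, both functions are bounded in absolute value by $r_\ell$.

*Labels.* Choose a multiple $D$ of $K$ with $1/D\le\min_\ell r_\ell/p$. Cut $[0,1]$ into $D$ equal intervals, and let $\underline u$ be the left endpoint of the one containing $u$. Put

$$
\Gamma(z)=\sum_\ell\sum_{i=-p}^{p}r_\ell^{-1}\,\mu\big([\underline u-r_\ell,\underline u+r_\ell]\times(-\infty,v+ir_\ell/p]\big).
$$

Every term is nondecreasing in $v$ and at most $2$, so $\Gamma\le6p^2$. The *first label* of $z$ consists of $\underline u$, the integer $\lfloor p\Gamma(z)\rfloor$, and the basic interval containing $v$. There are at most $7p^3KD$ first labels.

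Let $t\in\mathcal T_\ell$. On the points with a given first label, $t(z)$ is constant. Replacing $u$ by $\underline u$, and $t_2$ by the nearest multiple of $r_\ell/p$, changes $\phi_t^1$ by at most $4r_\ell/p$. After this replacement, the values at two such points $z,z'$ differ by the mass of a rectangle. That mass is at most $r_\ell|\Gamma(z)-\Gamma(z')|\le r_\ell/p$. Thus $\phi_t^1$ oscillates by at most $9r_\ell/p$ on each label class.

Define the *second label* by interchanging the coordinates. The same bound holds for $\phi^2_t$ on its classes. The labels serve all levels at once and do not depend on the $\hat a_\ell$.

Choose a representative point in each class. For a pair $\lambda=(\lambda_1,\lambda_2)$ of distributions on the two label sets, let

$$
\mathcal G_\lambda(t)=\int\phi_t^1\,d\lambda_1+\int\phi_t^2\,d\lambda_2,
$$

the functions being evaluated at the representatives. Let $\lambda^b$ be the pair of label distributions under $\nu_b$. For $t\in\mathcal T_\ell$,

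$$
|\mathcal G_{\lambda^b}(t)-g_b(t)|\le18r_\ell/p,\qquad|\mathcal G_\lambda(t)-\mathcal G_{\lambda'}(t)|\le r_\ell\|\lambda-\lambda'\|_1. \tag{A.7}
$$

*Maximum entropy.* Let $\operatorname{Ent}(\lambda)$ be the sum of the two Shannon entropies. Let $\mathcal K_\ell$ be the closed convex hull of $\{\lambda^b:b\in\mathcal B_\ell\}$, and let $\lambda^{(\ell)}$ maximize the entropy over this compact set. Define $\hat g_\ell=\mathcal G_{\lambda^{(\ell)}}$.

The marginal densities of $\nu_b$ are at most $2$, so every label has probability at most $2/D$. Throughout $\mathcal K_\ell$, therefore,

$$
2\log(D/2)\le\operatorname{Ent}(\lambda)\le2\log(7p^3KD). \tag{A.8}
$$

This range has length $O(\log p)$, however large $D$ is.

By Pinsker's inequality, the entropy at the midpoint of $\lambda$ and $\lambda'$ exceeds the mean of their entropies by at least $\|\lambda-\lambda'\|_1^2/16$. Maximality then gives

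$$
\|\lambda-\lambda^{(\ell)}\|_1^2\le8\{\operatorname{Ent}(\lambda^{(\ell)})-\operatorname{Ent}(\lambda)\},\qquad\lambda\in\mathcal K_\ell. \tag{A.9}
$$

*The prediction errors.* Put $m=\lceil\log_2p\rceil$, and suppose that $\ell+m$ is a level. Every $b\in\mathcal B_{\ell+m}$ satisfies $\|b-a\|\le r_\ell/p$. By (A.2) and (A.7),

$$
|\mathcal G_{\lambda^b}(t)-g_a(t)|\lesssim r_\ell/p,\qquad t\in\mathcal T_\ell .
$$

This bound extends to the closed convex hull, and hence to $\lambda^{(\ell+m)}$. Since $\mathcal K_{\ell+m}\subset\mathcal K_\ell$, (A.7) and (A.9) give

$$
e_\ell(a)^2\lesssim\operatorname{Ent}(\lambda^{(\ell)})-\operatorname{Ent}(\lambda^{(\ell+m)})+p^{-2}.
$$

The sum telescopes along each residue class modulo $m$. By (A.8), it is $O(m\log p)$ in total. For the last $m$ levels use $e_\ell(a)\le4$. ∎

### A.4. Construction of the affine maps

If $\mathcal B_\ell=\emptyset$, take $b_\ell=\hat a_\ell$ and $S_\ell=0$. Otherwise choose $b_\ell\in\mathcal B_\ell$ with

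$$
e_\ell(b_\ell)\le\inf_{b\in\mathcal B_\ell}e_\ell(b)+1/p,
$$

and put $S_\ell(t)=S_\ell^{b_\ell}(t^\circ)$. In both cases $\|b_\ell-\hat a_\ell\|\le r_\ell/2$ and $\|S_\ell\|\le2$.

Now let $a$ satisfy the hypothesis of the proposition, so that $a\in\mathcal B_\ell$ at every level. With $d_\ell=2e_\ell(a)+1/p$,

$$
\sup_{t\in\mathcal T_\ell}|g_{b_\ell}(t)-g_a(t)|\le r_\ell d_\ell .
$$

It follows from (A.3) that

$$
\|S_\ell^{b_\ell}-S_\ell^a\|\le2d_\ell,\qquad\|S^a_\ell-S^a_{\ell-1}\|\le4y_{\ell-1}. \tag{A.10}
$$

Hence $\|S_\ell-S_{\ell-1}\|\le2d_\ell+2d_{\ell-1}+4y_{\ell-1}$.

Next, $\|b_\ell-a\|_*\le r_\ell$, so $t=(b_\ell-a)^\circ$ belongs to $\mathcal T_\ell$. Apply (A.1) first at $a$ and then at $b_\ell$:

$$
f(b_\ell)-f(a)=g_a(t)+O(r_\ell/p),\qquad f(a)-f(b_\ell)=g_a(-t)+O(r_\ell d_\ell).
$$

Subtraction removes the even part of $g_a$ and leaves

$$
f(b_\ell)-f(a)=o_a(t)+O(r_\ell d_\ell).
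$$

By the definition of $y_\ell$ and by (A.10),

$$
|A_\ell(a)-f(a)|=|f(b_\ell)-f(a)-S_\ell^{b_\ell}(t)|\lesssim r_\ell(d_\ell+y_\ell).
$$

Lemmas A.1 and A.2 now give (3.2). ∎

## Appendix B: Proof of Theorem 1

We use the Dvoretzky–Kiefer–Wolfowitz inequality in the form of Massart (1990): an empirical distribution function based on $m$ observations satisfies $\mathsf P(\|\hat F-F\|_\infty>x)\le2e^{-2mx^2}$.

Let $\Delta_\ell$ be the sum of the four such errors for the fresh replicates of level $\ell$. Given $X,X'$, it is independent of the pilot. Moreover $\mathsf E\Delta_\ell^4\lesssim16^{-\ell}$ and $\|\hat a_\ell-a\|\le\Delta_\ell$.

*Proof of (3.1).* A comparison in $Q_{N,\ell}$ can differ from the one in $Q_N$ only if $|U_{ji}-U'_{jk}|\le\Delta_\ell$ for some coordinate $j$. For fixed $j$, and given $\Delta_\ell$, this has probability at most $2\Delta_\ell$. This proves the bias bound.

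For two distinct index pairs $(i,k)$ the joint probability is at most $4\Delta_\ell^2$. When they share an index, this follows by conditioning on the shared variable. Consequently

$$
\mathsf E(Q_{N,\ell}-Q_N)^2\lesssim\mathsf E\Delta_\ell^2+N^{-2},
$$

which proves the second bound.

*Approximation of $Q_N$ by $f(a)$.* Put $U_{(0)}=0$ and $U_{(N+1)}=1$. Let $\mathcal E$ be the event that each of the four marginal pilot samples satisfies

$$
|U_{(i)}-i/N|\le N^{-0.48}\ \text{ for all }i,\qquad
\Big|U_{(i)}-U_{(k)}-\frac{i-k}N\Big|\le N^{-0.7}\ \text{ whenever }|i-k|\le\sqrt N.
$$

A difference of uniform order statistics has the law of a single order statistic. The inequality above and Bernstein's inequality for binomial variables therefore give $\mathsf P(\mathcal E^c)\le N^{-2}$ for $p\ge p_0$.

On $\mathcal E$, the slopes of $\alpha_j$ and $\gamma_j$ are $1+O(N^{-0.2})$, and $\|a\|\le2N^{-0.48}$. Hence $a\in\mathcal A$ and

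$$
\alpha_j(u+a_j(u))=\gamma_j(u)+O(N^{-0.68}).
$$

Generate independent $Z\sim\mu$ and $Z'\sim\nu$ by choosing indices $i,k$ uniformly, and then uniform points in their rank squares. On $\mathcal E$, the values $\alpha_j(Z_j)$ and $\gamma_j(Z'_j)$ are within $O(N^{-0.7})$ of $U_{ji}$ and $U'_{jk}$. Thus

$$
U'_{jk}-U_{ji}=\alpha_j\big(Z'_j+a_j(Z'_j)\big)-\alpha_j(Z_j)+O(N^{-0.68}).
$$

The events $\{U_i\le U'_k\}$ and $\{Z\le Z'+a(Z')\}$ can therefore differ only if $|Z_j-Z'_j-a_j(Z'_j)|\lesssim N^{-0.68}$ for some $j$. Since $Z_j$ is uniform and independent of $Z'$, we obtain $|Q_N-f(a)|\lesssim N^{-2/3}\le2^{-p'}$ on $\mathcal E$. Together with (3.1), this gives

$$
4^\ell\,\mathsf E\{A_\ell(a)-f(a)\}^2\lesssim1,\qquad\ell\in\{p,p'\}. \tag{B.1}
$$

*The hypothesis of Proposition 1.* Condition on $X,X'$ and on a pilot in $\mathcal E$, and put $t=\hat a_\ell-a$. First, $\mathsf P(\|t\|>r_\ell/4)\le8p^{-8}$.

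Next let $u,u'$ lie in the same basic interval. Then $t_j(u)-t_j(u')$ is a difference of two centred averages of $4^\ell$ i.i.d. variables. Before centring, each variable is bounded by one. It vanishes unless the fresh observation falls between the pilot order statistics at the knots enclosing that interval, an event of probability $O(1/K)$. Hence $\mathsf E\{t_j(u)-t_j(u')\}^2\lesssim4^{-\ell}/K$.

By Jensen's and Markov's inequalities,

$$
\mathsf P\Big(p\sum_j\|t_j-t^\circ_j\|_{L_1}>r_\ell/4\Big)\lesssim p^2/K=p^{-6}.
$$

A union bound shows that the hypothesis of Proposition 1 holds outside an event $\mathcal F$ of probability $O(p^{-5})$.

*The second moments.* We have

$$
W_\ell=\{A_\ell(a)-f(a)\}-\{A_{\ell-1}(a)-f(a)\}+(S_\ell-S_{\ell-1})(\check a_\ell-a).
$$

Given all other data, $\|\check a_\ell-a\|^2$ has expectation $O(4^{-\ell})$. Therefore

$$
\sum_{p<\ell\le p'}4^\ell\,\mathsf EW_\ell^2\lesssim\mathsf E\Big[\sum_{\ell=p}^{p'}4^\ell\{A_\ell(a)-f(a)\}^2+\sum_{p<\ell\le p'}\|S_\ell-S_{\ell-1}\|^2\Big].
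$$

The endpoint terms are bounded by (B.1) and $\|S_\ell\|\le2$. Outside $\mathcal F$, the remaining terms total $O((\log p)^3)$, by (3.2) and because $4^\ell r_\ell^2=1024\log p$.

At interior levels we always have $|A_\ell(a)-f(a)|\le4\|b_\ell-a\|\le2r_\ell+4\Delta_\ell$. By the Cauchy–Schwarz inequality, $\mathcal F$ thus contributes $O(p\log p\cdot p^{-5/2})$. Altogether,

$$
\sum_{p<\ell\le p'}4^\ell\,\mathsf EW_\ell^2\lesssim(\log p)^3. \tag{B.2}
$$

*Conclusion.* By (3.1) and (3.3), the bias of $\hat\tau_n$ is $O(2^{-J})=O(n^{-1/2})$. The starting points of the blocks grow geometrically, so (B.2) gives

$$
\operatorname{var}(\hat\tau_n)\lesssim4^{-J}\sqrt J\sum_{\ell=p_0}^J\sqrt\ell\,4^\ell\,\mathsf EW_\ell^2
\lesssim4^{-J}\sqrt J\sum_i\sqrt{p_i}\,(\log p_i)^3\lesssim\frac{J(\log J)^3}{n}.\qquad∎
$$

## Appendix C: Proofs of Theorems 2 and 3

Constants in this appendix may depend on $s$.

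### C.1. Reduction to coin tossing

Put

$$
L=\Big\lfloor\frac{\log_4n}{16s}\Big\rfloor,\qquad M=4^{5L},\qquad\epsilon_\ell=\frac{4^{L+\ell}}{\sqrt n}\quad(1\le\ell\le L),\qquad w=2\epsilon_L .
$$

Then $wM^s\to0$, and both $w/\sqrt M$ and $w^2$ are $o(n^{-1/2})$. For $R\ge0$, geometric summation gives

$$
\sum_\ell\epsilon_\ell^{-1}\min(1,\epsilon_\ell^2R^2)\le3R,\qquad\sum_\ell\epsilon_\ell^{-2}\,\mathbb I\{\epsilon_\ell R>1\}\le2R^2. \tag{C.1}
$$

Fix a smooth function $\varphi$ with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[\frac13,\frac23]$. Cut $(0,1)$ into $M$ equal cells. For $x$ in cell $i$, write $\tilde x=Mx-i+1$ and $\theta(x)=\theta_i\varphi(\tilde x)$, where $|\theta_i|\le w$.

In both constructions below, $H_x$ is affine in $\theta(x)$ and remains a distribution for every value of $\theta(x)$ in $[-1,1]$. An observation in cell $i$ can therefore be simulated from one toss $Z\in\{-1,1\}$ of a coin with mean $\theta_i$, by substituting $Z\varphi(\tilde x)$ for $\theta(x)$. It suffices to prove the lower bounds for a statistician who observes these tosses.

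Let $T_i$ be the number of tosses of coin $i$, so that $\sum_iT_i=n$. Let $\Lambda_i(\theta)=\prod_k(1+\theta Z_k)$, where the product runs over those tosses. For any sequential design the likelihood is proportional to $\prod_i\Lambda_i(\theta_i)$.

Let $\mathsf P$ and $\mathsf P'$ be the laws of the data when the $\theta_i$ are i.i.d. from $\pi$ and from $\pi'=(1+g)\pi$, respectively, where $|g|\le\frac12$. Then

$$
\frac{d\mathsf P'}{d\mathsf P}=\prod_i(1+V_i),\qquad V_i=\frac{\int g\Lambda_i\,d\pi}{\int\Lambda_i\,d\pi}=\mathsf E\{g(\theta_i)\mid\text{data}\}.
$$

We have $\mathsf EV_i=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$. Hence

$$
\operatorname{KL}(\mathsf P,\mathsf P')\le\sum_i\mathsf EV_i^2. \tag{C.2}
$$

We use the following standard testing argument. Suppose that this divergence is at most $\frac18$, so that the total variation distance is at most $\frac14$. Suppose also that, under the two priors, the target is within $o_P(\eta)$ of two numbers that differ by at least $c\eta$. Then every estimator has error at least $c\eta/4$ with probability at least $\frac38-o(1)$ under one of the priors, and hence under some law in its support.

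**Lemma C.1.** *For one coin with $T$ tosses, put $R(\theta)^2=\{\sum_k(Z_k-\theta)\}^2+T$. Suppose that $\theta\in[\theta_0-\epsilon,\theta_0+\epsilon]\subset[-\frac14,\frac14]$ and $\epsilon R(\theta)\le1$. Then*

$$
|\Lambda(\theta_0+\epsilon)-2\Lambda(\theta_0)+\Lambda(\theta_0-\epsilon)|\lesssim\epsilon^2R(\theta)^2\Lambda(\theta).
$$

*Proof.* We have $(\log\Lambda)'(\theta)=\sum_k(Z_k-\theta)/(1-\theta^2)$, and $|(\log\Lambda)''|\le2T$ on the interval. Thus $|(\log\Lambda)'|\le2R(\theta)+4\epsilon T\le6R(\theta)$ there. It follows that $\Lambda\le e^{12}\Lambda(\theta)$ and $|\Lambda''|\le38e^{12}R(\theta)^2\Lambda(\theta)$ throughout the interval. ∎

### C.2. Proof of Theorem 2

Take $H_x=G_{\theta(x)}$ as in Section 4. Its first $s$ derivatives in $x$ are $O(wM^s)$, so $(\mathbf H_s)$ holds for large $n$. For $n^{-1/2}\le\eta\le Ln^{-1/2}$, put

$$
\pi=\tfrac12\delta_0+\frac1{4L}\sum_\ell(\delta_{\epsilon_\ell}+\delta_{-\epsilon_\ell}),\qquad
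\pi'=\pi+\frac\eta L\sum_\ell\frac{\delta_{\epsilon_\ell}-2\delta_0+\delta_{-\epsilon_\ell}}{\epsilon_\ell}.
$$

Here $\sup|g|\le4\eta/\epsilon_1\to0$.

*Separation.* Let

$$
\kappa(\theta,\theta')=\int_0^1\!\!\int_0^1|\theta\varphi(x)-\theta'\varphi(x')|\,dx\,dx'.
$$

Under $\pi$, the quantity $\iint|\theta(x)-\theta(x')|\,dx\,dx'$ has mean $\iint\kappa\,d\pi\,d\pi+O(w/M)$. Changing one $\theta_i$ changes it by $O(w/M)$, so its variance is $O(w^2/M)$ by the Efron–Stein inequality. The same holds under $\pi'$.

The function $\kappa$ is symmetric and convex in each argument, so its second differences are nonnegative. Keeping only the atom of $\pi+\pi'$ at zero gives

$$
\iint\kappa\,d\pi'\,d\pi'-\iint\kappa\,d\pi\,d\pi=\iint\kappa\,d(\pi'-\pi)\,d(\pi'+\pi)\ge\eta\int\varphi .
$$

By (4.1), $\bar\tau$ satisfies the separation condition of Section C.1.

*Sequential designs.* Fix a coin and drop its index. Put $\nabla_\ell=\Lambda(\epsilon_\ell)-2+\Lambda(-\epsilon_\ell)$, so that

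$$
\int g\Lambda\,d\pi=\frac\eta L\sum_\ell\frac{\nabla_\ell}{\epsilon_\ell}.
$$

Let $R_*$ be the maximum of $R(0)$ over all initial segments of the coin's record. Lemma C.1 gives

$$
|\nabla_\ell|\lesssim\min(1,\epsilon_\ell^2R_*^2)+\mathbb I\{\epsilon_\ell R_*>1\}\{\Lambda(\epsilon_\ell)+\Lambda(-\epsilon_\ell)\}.
$$

By (C.1), $|V|\lesssim\eta\,\mathsf E\{\zeta(\theta)\mid\text{data}\}$, where

$$
\zeta(0)=R_*/L,\qquad \zeta(\theta)=|\theta|^{-1}\mathbb I\{|\theta|R_*>1\}\quad\text{for }\theta\ne0.
$$

Let $\mathsf P^\theta$ be the law obtained by fixing the mean of this coin at $\theta$, the other coins keeping the prior $\pi$. At the first toss at which $\epsilon_\ell R(0)>1$, the likelihood ratio of $\mathsf P^{\pm\epsilon_\ell}$ to $\mathsf P^0$ is at most $2e$. Indeed, just before that toss it is at most $\exp(\epsilon_\ell|\sum_k Z_k|)\le e$. Therefore

$$
\mathsf P^{\pm\epsilon_\ell}(\epsilon_\ell R_*>1)\le2e\,\mathsf P^0(\epsilon_\ell R_*>1).
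$$

Jensen's inequality and (C.1) now give $\mathsf EV^2\lesssim\eta^2L^{-1}\mathsf E^0R_*^2$.

Under $\mathsf P^0$, the running sum of the coin's tosses is a martingale with final second moment $\mathsf E^0T$. Doob's inequality yields $\mathsf E^0R_*^2\le5\,\mathsf E^0T\le10\,\mathsf ET$. Hence (C.2) is $O(\eta^2n/L)$. Taking $\eta=c\sqrt{L/n}$ with $c$ small proves the first assertion.

*Non-sequential designs.* Condition on the design, so that $T$ is fixed. Write $V=V'+V''$, where $V'$ collects the indices with $x_\ell:=\epsilon_\ell^2T\le\frac14\log L$. Direct calculation gives

$$
\mathsf E^0\nabla_\ell^2=2(1+\epsilon_\ell^2)^T+2(1-\epsilon_\ell^2)^T-4\le2x_\ell^2e^{x_\ell}.
$$

Since $\int\Lambda\,d\pi\ge\frac12$, Minkowski's inequality and geometric summation yield

$$
\mathsf EV'^2\lesssim\frac{\eta^2}{L^2}\Big(\sum_{x_\ell\le(\log L)/4}\sqrt{Tx_\ell}\,e^{x_\ell/2}\Big)^2\lesssim\frac{\eta^2T\log L}{L^{7/4}}.
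$$

The variable $V''$ is the posterior mean of the part of $g$ that comes from the other indices. By Jensen's inequality,

$$
\mathsf EV''^2\lesssim\frac{\eta^2}L\sum_{x_\ell>(\log L)/4}\epsilon_\ell^{-2}\lesssim\frac{\eta^2T}{L\log L}.
$$

Thus (C.2) is $O(\eta^2n/(L\log L))$. Taking $\eta=c\sqrt{L\log L/n}$ proves the second assertion. ∎

### C.3. Proof of Theorem 3

*Upper bound.* Take $4^\ell$ replicates at $X$, and let $\hat C_\ell$ be the fraction with both ranks at most $4^\ell/2$. It differs from the fraction with $U\le(\frac12,\frac12)$ by at most the sum of the two marginal empirical errors at $\frac12$. Hence

$$
\mathsf E\{\hat C_\ell-C_X(\tfrac12,\tfrac12)\}^2\lesssim4^{-\ell}.
$$

Put $\hat C_0=0$, and let $J$ be as in Section 3.4. For $1\le\ell\le J$, average $\lceil4^{J-\ell}/J\rceil$ independent copies of $\hat C_\ell-\hat C_{\ell-1}$, the two terms of each copy sharing their covariate value. The sum of these averages uses at most $n$ observations. It estimates $\bar C(\frac12,\frac12)$ with bias $O(2^{-J})$ and variance $O(J^24^{-J})$.

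*Lower bound.* Let $\pi$ be the law of $\theta=\sum_\ell\epsilon_\ell\omega_\ell$, where the digits $\omega_\ell$ are independent and uniform on $\{-1,0,1\}$. Put

$$
h(\theta)=\sum_\ell\epsilon_\ell|\omega_\ell|,\qquad g(\theta)=\frac\eta L\sum_\ell\frac{3|\omega_\ell|-2}{\epsilon_\ell},\qquad\eta=\frac{cL}{\sqrt n}.
$$

Then $\int g\,d\pi=0$, $\sup|g|\to0$ and $\int hg\,d\pi=2\eta/3$.

If $\ell$ is the largest index at which two digit sequences differ, then $|\theta-\theta'|\ge\epsilon_\ell/3$ and $|h(\theta)-h(\theta')|\le4\epsilon_\ell/3$. So $\theta$ determines its digits, and $h$ extends to a 4-Lipschitz function on $\mathbb R$ supported in $[-w,w]$.

Let $\chi$ be a nonzero smooth function with values in $[0,1]$, supported in $[\frac13,\frac23]$. Put $\Phi(y)=h(2-4y)/32$, so that $|\Phi'|\le\frac12$. Let $H_x$ have the following density on the unit square:

$$
1+\theta(x)\big(\mathbb I\{y_1\le\tfrac14\}-\mathbb I\{y_1\ge\tfrac34\}\big)+\chi(\tilde x)\,\Phi'(y_1)\operatorname{sgn}(\tfrac12-y_2).
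$$

The two perturbations have disjoint supports. The first $s$ derivatives of $H_x$ in $x$ are again $O(wM^s)$, so $(\mathbf H_s)$ holds for large $n$.

The conditional medians are $\frac12-\theta(x)/4$ and $\frac12$. Hence $C_x(\frac12,\frac12)=\frac14+\chi(\tilde x)h(\theta_i)/64$ in cell $i$, and

$$
\bar\beta=\frac{\int\chi}{16M}\sum_{i=1}^Mh(\theta_i).
$$

Its two prior means differ by a fixed multiple of $\eta$. Its prior standard deviations are $O(w/\sqrt M)=o(\eta)$.

It remains to bound (C.2). Fix one coin and all its digits except $\omega_\ell$. The three remaining values of $\theta$ form an arithmetic progression, on which $3|\omega_\ell|-2$ takes the values $1,-2,1$. The corresponding second difference of $\Lambda$ is at most a constant times

$$
\sum_{\theta}\min\{1,\epsilon_\ell^2R(\theta)^2\}\,\Lambda(\theta),
$$

where the sum is over the three values. This is immediate if $\epsilon_\ell R(\theta)>1$ at all three, and it follows from Lemma C.1 otherwise.

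Averaging over the other digits and using (C.1) gives

$$
|V_i|\lesssim\frac\eta L\,\mathsf E\{R_i(\theta_i)\mid\text{data}\}.
$$

Given the parameters, the centred sum of the tosses is a martingale, so $\mathsf ER_i(\theta_i)^2\le2\,\mathsf ET_i$. Thus (C.2) is $O(\eta^2n/L^2)=O(c^2)$. Choosing $c$ small completes the proof. ∎

## References

- Bergsma, W. P. (2011). Nonparametric testing of conditional independence by means of the partial copula. arXiv:1101.4607.
- Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.
- Gijbels, I., Omelka, M. and Veraverbeke, N. (2015). Partial and average copulas and association measures. *Electron. J. Stat.* **9** 2420–2474.
- Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* **56** 607–617.
- Giles, M. B. and Goda, T. (2019). Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Stat. Comput.* **29** 739–751.
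- Giles, M. B. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.* **7** 497–525.
- Heinrich, S. (2001). Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, Lecture Notes in Comput. Sci. **2179** 58–67. Springer.
- Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *Proc. ACM–SIAM Symposium on Discrete Algorithms*. arXiv:1904.09228.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.
- Littlestone, N. and Warmuth, M. K. (1994). The weighted majority algorithm. *Inform. and Comput.* **108** 212–261.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.
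- Portier, F. and Segers, J. (2018). On the weak convergence of the empirical conditional copula under a simplifying assumption. *J. Multivariate Anal.* **166** 160–181.
- Spanhel, F. and Kurz, M. S. (2016). The partial copula: properties and associated dependence measures. *Statist. Probab. Lett.* **119** 76–83.
- *Replication counts for estimating a distribution of means.* Preprint, arXiv:2612.50815.
- *Where curvature matters in adaptive estimation of nested expectations.* Preprint, arXiv:2612.50848.
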